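# THE TRANSIENT OF LEAST SQUARES ON A TAPPED DELAY LINE: A POLYNOMIAL GAIN OVER INDEPENDENCE THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With independent white Gaussian regressors, a least-squares filter of length $M$ amplifies the noise by about $M/(n-M)$ after $n$ samples. This formula is the usual description of the transient that regularized and interior point filters are designed to suppress. We prove that on a tapped delay line it is too pessimistic by a power. For white circular complex Gaussian input and $M<n\le 2M$, the amplification is at most $C(M/(n-M))^{1-c}$, where $c,C>0$ are absolute constants. The same bound holds for white real Gaussian input when $n-M\ge\max(3,M^{11/12})$. We also show that a square complex Gaussian Toeplitz matrix is, with high probability, polynomially better conditioned than a matrix with independent Gaussian entries. The best value of $c$ is not determined.

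## 1. INTRODUCTION

We observe the output of a transversal filter,

$$y_i=\mathbf x_i^T\mathbf w_*+v_i,\qquad \mathbf x_i=(u_i,\dots,u_{i+M-1})^T,\qquad 0\le i<n.$$

The delay line is full at the first observation. The noise $v_i$ is white, has mean zero and variance $\sigma^2$, and is independent of the input $u$. Let $X=(u_{i+j})$ be the $n\times M$ data matrix and $R=X^*X$. The least-squares estimate satisfies

$$E\|\hat{\mathbf w}_{LS}-\mathbf w_*\|^2=\sigma^2E\operatorname{tr}R^{-1}.$$

Afkhamie and Luo [1] proposed an analytic center filter to reduce this error while $R$ is ill-conditioned. In their first experiment it improves on recursive least squares up to about $n=2M$. Their theorem, however, concerns large $n$ and assumes persistent excitation. We ask how large the error really is for $M<n\le2M$.

The standard answer treats the vectors $\mathbf x_i$ as independent [2]. For complex Gaussian data $R$ is then a Wishart matrix, and

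$$E\operatorname{tr}R^{-1}=\frac{M}{n-M}. \tag{1.1}$$

For real data the denominator is $n-M-1$. The finite-sample analysis in [3] respects the delay line, but needs $n$ of order at least $M\log M$. When $n$ is proportional to $M$, the smallest eigenvalue of $R/n$ tends to zero [4], so persistent excitation does not hold uniformly in $M$. The conditioning of random Toeplitz matrices is studied in [5, 6], and numerical evidence that their eigenvectors are multifractal in frequency appears in [7]. We know of no earlier bound that improves on (1.1) by a power.

For the Gaussian inputs specified in Conditions 1 and 2 below, we prove

$$E\operatorname{tr}R^{-1}\le C\Big(\frac M{n-M}\Big)^{1-c},\qquad M<n\le 2M.$$

The idea is as follows. The order (1.1) could be reached only if the solution of a certain Hankel system had a nearly flat spectrum. A symmetry of white noise multiplies this spectrum by the distance to any chosen frequency, and places the result near a two-dimensional space whose law does not depend on that frequency. A two-dimensional space cannot contain such notches at many frequencies.

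Section 2 describes the filters and fixes notation. Section 3 contains the analysis. Section 4 applies it to regularized and sliding-window filters.

## 2. THE FILTERS AND THEIR ERROR SPECTRUM

With unit forgetting factor, setting the barrier gradient of [1] to zero gives

$$\mathbf w_\alpha=(R+\alpha I)^{-1}X^*\mathbf y,$$

where $\alpha$ is the ratio of the two slacks. We have

$$\mathbf w_\alpha-\mathbf w_*=(R+\alpha I)^{-1}\big[R(\hat{\mathbf w}_{LS}-\mathbf w_*)-\alpha\mathbf w_*\big].$$

Since $\alpha^2/(\lambda+\alpha)^2\le\alpha/(4\lambda)$, every data-dependent rule that keeps $\alpha$ in a fixed interval $[0,\bar\alpha]$ satisfies

$$E\|\mathbf w_\alpha-\mathbf w_*\|^2\le\big(2\sigma^2+\tfrac12\bar\alpha\|\mathbf w_*\|^2\big)E\operatorname{tr}R^{-1}. \tag{2.1}$$

It therefore suffices to study $\operatorname{tr}R^{-1}$.

We identify a vector $(f_k)$ with the function $f(z)=\sum f_kz^k$. Integrals over the unit circle use the uniform probability measure, so $\|f\|^2=\int|f|^2$. Put $\Lambda(f)=\sum u_kf_k$. The delay-line structure is the identity

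$$\ell^TXp=\Lambda(\ell p),\qquad \deg\ell<n,\quad\deg p<M. \tag{2.2}$$

The *error spectrum* is

$$K(z)=\max\{|p(z)|^2:\ \|Xp\|\le1\}.$$

Adding rows to $X$ cannot increase it. Its average over the $T$-th roots of unity is $\operatorname{tr}R^{-1}$ for every $T\ge M$.

Let $H$ be the top $M\times M$ block of $X$, so that $H^T=H$. Put

$$a(z)=(1,z,\dots,z^{M-1})^T,\qquad G(z,z')=a(z)^TH^{-1}a(z'),\qquad g=H^{-1}a(1).$$

Then

$$g(z)=G(z,1),\qquad \Lambda(z^kg)=1\quad(0\le k<M),\qquad K(1)\le\|g\|^2. \tag{2.3}$$

## 3. CONVERGENCE ANALYSIS

We treat two kinds of input.

**Condition 1** (Complex input). *The $u_k$ are independent standard circular complex Gaussian variables.*

**Condition 2** (Real input). *The $u_k$ are independent standard real Gaussian variables, and $n-M\ge\max(3,M^{11/12})$.*

The letters $c,C$ denote positive absolute constants that may change from line to line. The matrix $H$ is almost surely invertible, because $\det H$ is a nonzero polynomial in $u$. Under Condition 1 the input law is invariant under the modulations $u_k\mapsto e^{ik\theta}u_k$. Hence, on the unit circle, $K(z)$ has the law of $K(1)$, and $G(z,z')$ has the law of $g(z/z')$.

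Lemmas 1 and 2 give preliminary tail bounds. Lemmas 3–5 show that $g$ is far from flat whenever it is large. The two theorems follow. Lemma 1 uses averaging over two rank-one directions, a method that goes back to [8].

**Lemma 1** *Assume Condition 1. For $z,z'\in\mathbb C$ put*

$$s(z)^2=\sum_{k<2M-1}|z|^{2k},\qquad \Gamma=\frac{|G(z,z')|^2}{2s(z)s(z')}.$$

*Then for all $t,\tau>0$,*

$$t\,P(\Gamma>t)\le C\tau+C\,P(\Gamma>\tau)^{1/2}. \tag{3.1}$$

*In particular, $P(\Gamma>t)\le C/t$.*

*Proof.* We may realize the input as

$$u_k=u_k^0+\frac{\xi z^k}{\sqrt2\,s(z)}+\frac{\xi'z'^k}{\sqrt2\,s(z')},$$

where $\xi,\xi'$ are standard complex Gaussians and $u^0,\xi,\xi'$ are independent. Indeed, the covariance left for $u^0$ is positive semidefinite.

Each of $\xi,\xi'$ multiplies a rank-one term of $H$. Thus

$$\det H=A+B\xi',\qquad A=\beta_0+\beta_1\xi,\qquad B=\beta_2+\beta_3\xi,$$

where the $\beta_i$ depend only on $u^0$. Because $H$ is symmetric,

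$$-\partial_\xi\partial_{\xi'}\log\det H=\frac{G(z,z')^2}{2s(z)s(z')}.$$

Therefore $\Gamma=\Delta/|A+B\xi'|^2$, where $\Delta=|\beta_1\beta_2-\beta_0\beta_3|$.

For fixed $A,B$,

$$P(|A+B\xi'|<r)\le \frac{Cr^2}{|A|^2+|B|^2}.$$

This is immediate if $|B|\ge|A|$ or $r\ge|A|/2$. Otherwise use the bound $r^2|B|^{-2}e^{-|A|^2/(4|B|^2)}$. It follows that $tP(\Gamma>t)\le CE\Phi$, where $\Phi=\Delta/(|A|^2+|B|^2)$.

If $\Delta\ne0$, the Möbius substitution $\xi\mapsto A/B$ gives $\int_{\mathbb C}\Phi^2\,d^2\xi=\pi$. Hence $E\Phi^2\le1$, and $E\Phi\le2\tau+P(\Phi>2\tau)^{1/2}$. Finally, $\Phi\le(1+|\xi'|^2)\Gamma$ and $\Phi$ is independent of $\xi'$, so

$$P(\Phi>2\tau)\,P(|\xi'|\le1)\le P(\Gamma>\tau).\qquad\square$$

We record a consequence. For an integer $k$ let $d_k=1+\min(|k|,|k-M+1|)$, and let $e_0,\dots,e_{M-1}$ be the coordinate vectors. Under Condition 1, for every $\varepsilon>0$,

$$E\|g\|+E\|H^{-1}\|\le C_\varepsilon M^{1/2+\varepsilon},\qquad E|g_j|+E\|H^{-1}e_j\|\le C_\varepsilon M^{1/4+\varepsilon}d_j^{1/4}. \tag{3.2}$$

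To see this, fix $1\le q<2$. Lemma 1 bounds the $L^q(P)$ norm of $G(z,z')$ by $C_q\sqrt{s(z)s(z')}$. For $|z'|=1$, Cauchy's formula on $|z|=1-1/(j+2)$ then bounds the $L^q(P)$ norm of $(H^{-1}a(z'))_j$ by $C_q(M(j+2))^{1/4}$. Reversing the input gives the same bound with $M-1-j$ in place of $j$.

The norms $\|g\|$, $\|H^{-1}\|_F$ and $\|H^{-1}e_j\|$ are root mean squares of at most $M^2$ such variables, taken at roots of unity. Each is at most $M^{2/q-1}$ times the corresponding $q$-th power mean. Taking $q$ close to 2 proves (3.2).

Call a Gaussian family *paired* if its members are independent except that some disjoint pairs are complex conjugates, and all but at most two members are standard complex Gaussians. The unitary discrete Fourier transform of real white Gaussian noise is paired.

**Lemma 2** *Let $Y\ge32M$ and $u_k=Y^{-1/2}\sum_{\omega^Y=1}\hat u_\omega\omega^k$. Suppose either that the $\hat u_\omega$ are independent standard complex Gaussians and $n\ge M+1$, or that they are paired and $n\ge M+3$. Then for $|z|=1$,*

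$$P(K(z)>t)\le Y^{18}t^{-2},\qquad \big(EK(z)^{3/2}\big)^{2/3}\le CY^9.$$

*Proof.* Suppose $\|p\|=1$ and $\|Xp\|\le\eta$. By Bernstein's inequality, $|p|\ge1/2$ on an arc of length $1/M$. This arc contains five $Y$-th roots of unity. Two of them, $\omega_1$ and $\omega_2$, carry independent standard complex Gaussians.

Fix this pair, and condition on all $\hat u_\omega$ except these two and their conjugate partners. Consider two realizations $u,\tilde u$ that have such vectors $p,\tilde p$ for this pair. Let $q$ be the product of $z-\omega$ over the varying nodes other than $\omega_1$. Its degree is at most $\min(3,n-M)$. By (2.2),

$$|\Lambda(qp\tilde p)-\tilde\Lambda(qp\tilde p)|=|(q\tilde p)^TXp-(qp)^T\tilde X\tilde p|\le16\eta.$$

Only $\omega_1$ contributes to the left side, and $|(qp\tilde p)(\omega_1)|\ge16Y^{-3}$. So the two values of $\hat u_{\omega_1}$ differ by at most $Y^{7/2}\eta$. The same holds at $\omega_2$.

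The conditional probability is therefore at most $(Y^7\eta^2)^2$. Summing over pairs gives $P(\lambda_{\min}(R)\le\eta^2)\le Y^{16}\eta^4$. Now use $K\le M/\lambda_{\min}(R)$. □

The next lemma is the main step. It filters the input with a notch, and then restores whiteness by a frequency warping of size $O(1/M)$. Define the plane

$$V(u)=\operatorname{span}\{H^{-1}a(1),\,H^{-1}e_{M-1}\}.$$

**Lemma 3** *Assume Condition 1 and let $M$ be large. Put $\rho=M^{-1/100}$, fix $|x|=1$, and let $\zeta=(1-\rho)x$. There is a deterministic operator $Wp=h\cdot(p\circ\psi)$, with $\psi$ a diffeomorphism of the circle, that has the following properties.*

*(a) The map $\psi$ moves points by $O(1/M)$, its angular derivative is $\psi'=1+O(1/(M\rho))$, and $|h|^4=|\psi-\zeta|^2\psi'$.*

*(b) There is an input $u'$ satisfying Condition 1, coupled with $u$, such that with probability at least $1-C\rho^{1/2}$,*

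$$\operatorname{dist}_{L^2}\big(Wg,\,V(u')\big)\le CM^{0.36}.$$

*Proof. Step 1: Construction.* Put

$$f(z)=\tfrac12\log(1-\bar\zeta z),\qquad f^*(z)=\tfrac12\log(1-\zeta/z).$$

On the circle $f^*=\bar f$ and $|\operatorname{Im}f|\le\pi/4$. Define

$$\psi(z)=z\exp\Big(-\frac{2i}M\big[\operatorname{Im}f(z)-\operatorname{Im}f(1)\big]\Big),\qquad h=e^{f}\,e^{\operatorname{Re}f\circ\psi-\operatorname{Re}f}\,(\psi')^{1/4}.$$

These satisfy (a), and $\psi(1)=1$.

By (a), the map $UF=(z-\zeta)\cdot(F/h^2)\circ\psi^{-1}$ is unitary on $L^2$. Extend $u$ to a two-sided white sequence and set $u'_k=\Lambda(Uz^k)$. Then $u'$ is white. Write $\Lambda'$ and $H'$ for its functional and its Hankel matrix. Almost surely,

$$\Lambda'(z^i\,Wp)=\Lambda\big((z-\zeta)\,p\,W^{-1}z^i\big) \tag{3.3}$$

for all $i$ and all monomials $p$. By linearity, (3.3) also holds for the random polynomial $p=g$.

*Step 2: $W$ and $W^{-1}$ nearly preserve degrees.* Write $z=e^{i\theta}$. On the strip $|\operatorname{Im}\theta|\le\rho/2$, the functions $f,f^*$ are $O(\log(1/\rho))$, their derivatives are $O(1/\rho)$, and $e^{\pm f},e^{\pm f^*}$ are $O(\rho^{-1/2})$. Hence $\psi$, $\psi^{-1}$ and $h$ continue analytically to $|\operatorname{Im}\theta|\le\rho/3$. Substituting the definitions, we get for $0\le j<M$ and $|\operatorname{Im}\theta|\le\rho/4$,

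$$z^{-j}W^{\pm1}z^j=c_j^\pm\exp\Big(\pm\Big[\Big(1-\frac jM\Big)f+\frac jMf^*\Big]\Big)\big(1+O(M^{-1}\rho^{-2})\big),$$

where the $c_j^\pm$ are constants of modulus one.

This function is within $C(j+1)M^{-1}\rho^{-3}$ of $c_j^\pm e^{\pm f}$, which contains no negative powers of $z$. It is also within $C(M-j)M^{-1}\rho^{-3}$ of $c_j^\pm e^{\pm f^*}$, which contains no positive powers. Shifting the contour contributes a factor $e^{-\rho|k-j|/4}$ to the coefficient of $z^{k-j}$.

Suppose that $k<0$, or that $k\ge M-1$ and $k>j$. The relevant factor, $j+1$ or $M-j$, is at most $2|k-j|$, and $|k-j|\ge d_j+d_k-2$. Consequently

$$|(W^{\pm1}z^j)_k|\le CM^{-1}\rho^{-4}e^{-\rho(d_j+d_k)/8}. \tag{3.4}$$

*Step 3: The residual.* By (3.2) and Markov's inequality, the following bounds hold together with probability at least $1-C\rho^{1/2}$:

- $\|g\|$ and $\|H'^{-1}\|$ are at most $M^{1/2}/\rho$.
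- $\sum_je^{-\rho d_j/8}\big(|g_j|+\|H'^{-1}e_j\|\big)\le M^{1/4}\rho^{-3}$.
- For every integer $k$, the vectors $(u_k,\dots,u_{k+M})$ and $(u'_k,\dots,u'_{k+M})$ have norm at most $M^{1/2}d_k/\rho$.

For the last item, the failure probabilities sum to at most $C\sum_k\rho^2d_k^{-2}\le C\rho^2$.

Write $Wg=g'+g''$, where $g'$ contains the powers $0,\dots,M-1$. By (3.4),

$$|g''_k|\le CM^{-3/4}\rho^{-7}e^{-\rho d_k/8}.$$

By (2.3), $\Lambda((z-\zeta)z^kg)=1-\zeta$ for $0\le k\le M-2$. Also $(W^{-1}z^i)(1)=1/h(1)$. So (3.3) gives, for $0\le i\le M-2$,

$$(H'g')_i=\frac{1-\zeta}{h(1)}+r_i-r'_i,$$

where $r'_i=\Lambda'(z^ig'')$ and

$$r_i=\sum_{k\notin[0,M-2]}(W^{-1}z^i)_k\big[\Lambda((z-\zeta)z^kg)-(1-\zeta)\big].$$

Set $r_{M-1}=r'_{M-1}=0$. Using $\sum_kd_ke^{-\rho d_k/8}\le C\rho^{-2}$, we obtain

$$\|r'\|\le CM^{-1/4}\rho^{-10},\qquad |r_i|\le C\rho^{-8}e^{-\rho d_i/8}.$$

The first listed bound controls $\|H'^{-1}r'\|$, and the second controls $\|H'^{-1}r\|$. Both norms are at most $CM^{1/4}\rho^{-11}=CM^{0.36}$. Since $g'-H'^{-1}(r-r')\in V(u')$ and $\|g''\|\le C$, part (b) follows. □

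Lemma 3 produces a notch at any prescribed point $x$. We now show that a fixed plane has few such points. The count is the standard one for mean porous sets [9].

Let $b$ be a multiple of 10. An *arc of level $j$* is one of the $b^j$ equal arcs in the $b$-adic partition of the circle. Parametrize such an arc $I$ affinely by $t\in[0,1]$, and let $I_1,\dots,I_b$ be its children. The *profile* of $F$ on $I$ is the step function that equals $b\int_{I_i}|F|^2$ on the $i$-th subinterval of $[0,1]$.

Let $x\in I$ have coordinate $t_0$. We say that a space $V$ *has a notch at $x$ on $I$* if the profile of some $F\in V$ is at $L^1[0,1]$ distance less than $\varepsilon_0$ from $|t-t_0|$.

**Lemma 4** *There is an absolute $\varepsilon_0>0$, independent of $b$, with the following property. Let $V\subset L^2$ have complex dimension at most two, and let $J\ge2$. The points $x$ at which $V$ has a notch on at least 95% of the levels $1,\dots,J-1$ form a set of measure at most $e^{-(J-1)/200}$.*

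*Proof.* Take $t_k\in[(2k-2)/10,(2k-1)/10]$ for $k=1,\dots,5$. The five functions $|t-t_k|$ are linearly independent. By compactness there is an $\varepsilon_0$, uniform in the $t_k$, such that they remain independent after perturbations of $L^1$ norm less than $\varepsilon_0$.

The profiles on $I$ of the elements of $V$ lie in a real vector space of dimension at most four. So one of the five intervals contains no notch. Mark such a tenth in every arc. For uniform $x$, the events of falling in the marked tenth at successive levels are independent and have probability $1/10$. Hoeffding's inequality completes the proof. □

**Lemma 5** *Under Condition 1,*

$$P\Big(\int|g|>M^{1/2-c}\Big)\le CM^{-c}.$$

*Proof.* We may assume that $M$ is large. Fix $b$, large in terms of $\varepsilon_0$, and put $J=\lfloor\log_b(1/\rho)\rfloor$. Let $\mu(I)=\int_I|g|^2$. Call $I$ *even* if

$$\sum_i\Big|\frac{\mu(I_i)}{\mu(I)}-\frac1b\Big|\le\frac1b.$$

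Let $\mathcal F$ be the set of $x$ whose arc of level $J$ has $\mu\ge M^{0.9}$ and whose arcs are even on at least 95% of the levels $1,\dots,J-1$. We first show that

$$E\operatorname{meas}(\mathcal F)\le CM^{-c}. \tag{3.5}$$

Fix $x$ and apply Lemma 3. Let $S$ be the set of points within $C/M$ of an endpoint of an arc of level $J$. Lemma 1 gives $E\int_S|g|\le CM^{-1/2}/\rho$. Outside an event of probability $C\rho^{1/2}$, we therefore have the conclusion of Lemma 3(b), together with

$$\|g\|\le M^{0.51},\qquad \int_S|g|\le M^{-0.48}.$$

Since $|g|\le M^{1/2}\|g\|$, we also have $\int_S|g|^2\le M^{0.53}$.

Suppose in addition that $x\in\mathcal F$. Let $I\ni x$ be an even arc of level between 1 and $J-1$, with angular length $|I|$. Then $|I|\mu(I)\ge M^{0.89}$. If $z$ and $t$ belong to the same child, then

$$|z-\zeta|=|I|\big(|t-t_0|+O(1/b)\big).$$

So the profile of $|z-\zeta|^{1/2}g$, divided by $|I|\mu(I)$, is within $C/b$ of $|t-t_0|$ in $L^1$.

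By Lemma 3(a) and the bound on $S$, replacing $|z-\zeta|^{1/2}g$ by $Wg$ changes the profile by at most $CM^{0.53}$ in $L^1$. Replacing $Wg$ by the nearest element of $V(u')$ changes it by at most $CM^{0.36}M^{0.51}$. Both changes are $o(M^{0.89})$. Hence $V(u')$ has a notch at $x$ on $I$.

The input $u'$ depends on $x$, but its law does not. Thus

$$P(x\in\mathcal F)\le C\rho^{1/2}+P\big(V(u)\text{ has a notch at }x\text{ on at least 95\% of the levels}\big).$$

Integrating over $x$ and applying Lemma 4 proves (3.5).

Now let $Z_j(x)$ be the root mean square of $g$ on the arc of level $j$ containing $x$. On an arc $I$ of level $j$, the average of $Z_{j+1}$ equals

$$Z_j\sum_i\sqrt{\frac{\mu(I_i)}{b\,\mu(I)}}.$$

The sum is a Hellinger affinity. It is always at most 1, and it is at most $1-\delta$ with $\delta=1/(8b^2)$ when $I$ is not even. If $N(x)$ counts the levels $1,\dots,J-1$ that are not even, induction gives

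$$\int Z_J\,(1-\delta)^{-N}\le\|g\|.$$

Split the circle into $\mathcal F$, the arcs of level $J$ with $\mu<M^{0.9}$, and the remainder. On the remainder $N\ge(J-1)/20$. Therefore

$$\int|g|\le\int Z_J\le\|g\|\operatorname{meas}(\mathcal F)^{1/2}+M^{0.455}+\|g\|(1-\delta)^{(J-1)/20}.$$

The lemma follows from (3.5), from (3.2) with a small $\varepsilon$, and from Markov's inequality. □

**Theorem 1** *Under Condition 1, for all $t\ge1$,*

$$P\big(\|H^{-1}\|_F^2>t\big)\le CM^{1-c}\,\frac{\log 2t}{t}. \tag{3.6}$$

*Moreover, for every $n\ge M+1$,*

$$E\operatorname{tr}R^{-1}=EK(1)\le CM^{1-c}. \tag{3.7}$$

*Proof.* Lemma 5 and Markov's inequality give

$$\int P\big(|g(z)|^2>M^{1-c}\big)\le CM^{-c}.$$

Applying (3.1) with $\tau$ of order $M^{-c}$ yields

$$\int\sup_{t>0}\,t\,P\big(|g(z)|^2>t\big)\le CM^{1-c}. \tag{3.8}$$

Let $Q$ be either $\|g\|^2=\int|g|^2$ or $\|H^{-1}\|_F^2=\iint|G|^2$. On the event $Q\le M^3t$, the integrand is at most $M^5t$. So (3.8) gives

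$$E[Q;\,Q\le M^3t]\le1+CM^{1-c}\log(M^5t).$$

Also, $Q$ is an average of at most $M^2$ values of $|G|^2$, so $P(Q>M^3t)\le C/t$ by Lemma 1. After decreasing $c$ to absorb $\log M$, we obtain (3.6) for both choices of $Q$.

For (3.7), integrate $P(K(1)>t)$. Use $K(1)\le\|g\|^2$ for $t\le M^{18}$, and Lemma 2 with $Y=32M$ for larger $t$. □

Reversing the columns of $H$ gives a Gaussian Toeplitz matrix. Embedding it in a circulant shows that its norm is $O(\sqrt{M\log M})$ with probability tending to one. By (3.6), its condition number is then at most $M^{1-c}$ with probability tending to one. With independent Gaussian entries the condition number has order $M$ [10].

It remains to pass from the peak to the whole transient. We do so by decimating into subbands, as in subband adaptive filtering [11].

**Theorem 2** *Suppose that Condition 1 or Condition 2 holds, and that $M<n\le2M$. Then*

$$E\|\hat{\mathbf w}_{LS}-\mathbf w_*\|^2=\sigma^2E\operatorname{tr}R^{-1}\le C\sigma^2\Big(\frac M{n-M}\Big)^{1-c}.$$

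*Proof.* Put $m=n-M$ and $\gamma=M/m$, and let $c_0<1$ be the exponent in (3.7). Lemma 2 covers bounded $M$. If Condition 1 holds and $m\le M^{c_0/2}$, then (3.7) gives the bound $C\gamma^{1-c_0/2}$. So we may assume that $M$ is large and $m>M^{c_0/2}$.

Let $T$ be a power of two in $[128M,256M)$. Extend the input to length $T$ and write

$$u_k=T^{-1/2}\sum_{z^T=1}\hat u_zz^k.$$

Let $\kappa$ be the maximum of $EK(z)$ over these roots. Lemma 2 gives $\kappa\le CM^9$. A modulation moves any chosen root to 1 and only shifts the $\hat u_z$ cyclically, so we estimate $K(1)$.

*Step 1: One subband.* For an integer $1\le L\le m/16$, let $D$ be a power of two in $(m/(32L),\,m/(16L)]$. Put

$$Y=T/D,\qquad \tilde M=\lceil(M+m/4)/D\rceil.$$

Then $32\tilde M\le Y\le C\gamma L$. Let $\mathcal A=\{e^{2\pi ik/T}:-Y/2<k\le Y/2\}$, and define

$$\tilde u_j=Y^{-1/2}\sum_{z\in\mathcal A}\hat u_zz^{jD}.$$

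Let $\tilde X$ be the $(\tilde M+3)\times\tilde M$ Hankel matrix of $\tilde u$, and let $K_L$ be its error spectrum at 1. Lemma 2 gives

$$\big(EK_L^{3/2}\big)^{2/3}\le C(\gamma L)^9. \tag{3.9}$$

If the $\hat u_z$ with $z\in\mathcal A$ are independent standard complex Gaussians, then (3.7) gives

$$EK_L\le C(\gamma L)^{1-c_0}. \tag{3.10}$$

Put $\phi_r(z)=r^{-1}\sum_{k<r}z^k$ and $\chi=\phi_D\,\phi_{3D}^L$. Then $\deg\chi<m/4$. The bound $|\phi_r(e^{i\theta})|\le\pi/(r|\theta|)$ shows that the sum of $|\chi|$ over the $T$-th roots outside $\mathcal A$ is at most $CY3^{-L}$.

Given $p$ with $\|Xp\|\le1$, define

$$\tilde p(\omega)=\sum_{z^D=\omega}p(z)\chi(z).$$

This is a polynomial of degree less than $\tilde M$. It satisfies $\tilde p(1)=p(1)$, because $\phi_D$ vanishes at the other $D$-th roots of unity. Let $z^\circ$ be the point of $\mathcal A$ with the same $D$-th power as $z$. Then

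$$(\tilde X\tilde p)_j=\sqrt D\,\Lambda(z^{jD}\chi p)+Y^{-1/2}\sum_{z\notin\mathcal A}(\hat u_{z^\circ}-\hat u_z)z^{jD}\chi(z)p(z).$$

The first terms form a vector of norm at most one. Indeed, if $\|\ell\|=1$ and $\deg\ell\le\tilde M+2$, then $\sqrt D\,\ell(z^D)\chi(z)$ has degree less than $n$ and norm at most $\sqrt D\,\|\ell(z^D)\phi_D\|=1$. So (2.2) applies. Consequently

$$K(1)\le K_L(1+\mathcal E_L)^2,\qquad \mathcal E_L=\sum_{z\notin\mathcal A}|\hat u_{z^\circ}-\hat u_z|\,|\chi(z)|\sqrt{K(z)}.$$

By the Cauchy–Schwarz inequality, $E\mathcal E_L\le C\gamma L\,3^{-L}\sqrt\kappa$.

*Step 2: Removing the leakage.* Let $L_0=\lceil C_1\log(2\gamma(1+\kappa))\rceil$, where $C_1$ is a large absolute constant. Then $L_0\le C\log M\le m/16$, and $P(\mathcal E_L>1)\le2^{-L}$ for $L\ge L_0$.

Consider the values $L_i=2^iL_0\le m/16$, and use the first one for which $\mathcal E_{L_i}\le1$. If there is none, use Lemma 2 for $K(1)$ itself. Hölder's inequality and (3.9) give

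$$EK(1)\le4EK_{L_0}+C\sum_{i\ge1}(\gamma L_i)^9\,2^{-L_i/6}+CM^9\,2^{-m/96}\le4EK_{L_0}+C. \tag{3.11}$$

This holds at every root, so $\kappa\le C(\gamma L_0)^9$. By the definition of $L_0$, it follows that $\kappa\le C\gamma^{10}$ and $L_0\le C\log2\gamma$.

*Step 3: Averaging.* Under Condition 1, (3.10) applies at every root. So (3.11) gives

$$E\operatorname{tr}R^{-1}\le C(\gamma\log2\gamma)^{1-c_0}.$$

Under Condition 2, (3.10) applies unless the subband around the chosen root contains $1$ or $-1$. Such roots form a fraction at most $CL_0/m$ of all roots. They contribute at most $C\kappa L_0/m\le C\gamma^{11}/m$, which is bounded because $m\ge M^{11/12}$. In both cases the theorem follows with $c=c_0/2$. □

By (2.1), the same dependence on $M/(n-M)$ holds for any analytic center filter whose slack ratio stays below a fixed bound.

## 4. EXAMPLES

We consider analytic counterparts of the two experiments in [1]. Here $c$ is the exponent of Theorem 2.

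The first concerns a regularized filter at $n=M$. Let $\mathbf w_*$ be independent of the input and noise, with mean zero and covariance $I/M$. Let $0<\sigma\le1$ and $\alpha=\sigma^2M$. The mean-squared error of $\mathbf w_\alpha$ is $\sigma^2E\operatorname{tr}(R+\alpha I)^{-1}$.

Adding $m$ rows lowers this trace by at most $m/\alpha$. For every $m$ allowed by Theorem 2, the error is therefore at most $C\sigma^2(M/m)^{1-c}+m/M$. Take $m=\lceil M\sigma^{2/(2-c)}\rceil$. For real or complex white Gaussian input we get

$$\limsup_{M\to\infty}E\|\mathbf w_\alpha-\mathbf w_*\|^2\le C\sigma^{1+c/2}.$$

With independent regressors, the Marchenko–Pastur law gives the limit $\frac12(\sqrt{\sigma^4+4\sigma^2}-\sigma^2)$, which is asymptotic to $\sigma$ as $\sigma\to0$. The gain therefore persists under regularization.

The second concerns an abrupt change in $\mathbf w_*$, under Condition 1. Once a sliding window of length $M+m\le2M$ has passed the change, Theorem 2 applies to it. To keep the noise amplification below a large level $A$, formula (1.1) requires $m\ge M/A$. On the delay line it suffices to take $m\ge\max(1,\,CMA^{-1/(1-c)})$.

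## 5. CONCLUSIONS

For white Gaussian input, independence theory overestimates the transient peak of a delay-line least-squares filter by a power of $M/(n-M)$. We proved this for all $M<n\le2M$ in the complex case, and for $n-M\ge\max(3,M^{11/12})$ within that range in the real case. The exponent $c$ produced by the proof is small, and we give no matching lower bound. The exact exponent, the remaining range for real input, and non-Gaussian inputs are not settled here.
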